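# On the parallel complexity of truncating the multilinear singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated multilinear singular value decomposition (T-MLSVD) of an order-$d$ tensor takes one round of simultaneous singular value decompositions (SVDs). Its sequential variant (ST-MLSVD) takes $d$ rounds. The squared error of either can be $d$ times the optimum. We investigate how the attainable error depends on the number of rounds. First, we show that computing the ST-MLSVD of a sparse tensor is P-hard. We then give a deterministic algorithm that treats all modes simultaneously and preserves symmetry. In $O(\log d)$ rounds, with output ranks $O(r/\varepsilon)$, it comes within $1+\varepsilon$ of the optimal squared error at ranks $r$. Without enlarging the ranks, it attains the factor $1+(1+\varepsilon)r$ in $O(\varepsilon^{-1}\log^2(d/\varepsilon))$ rounds. With output ranks $O(r\log d)$, it attains $O(d^{1/t})$ in $t$ rounds. We prove a matching lower bound for randomized algorithms that see the tensor only through Gram matrices of its multilinear contractions, polynomially many per round and with inverse polynomial absolute accuracy. At suitable polylogarithmic ranks, their factor is at least $d^{1/t}/\operatorname{polylog}d$. In this model, a polylogarithmic factor therefore requires $\Omega(\log d/\log\log d)$ rounds.

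**Key words.** tensor, multilinear singular value decomposition, sequential truncation, quasi-optimality, parallel complexity

**AMS subject classifications.** 15A69, 65F99, 65Y05, 68Q17

## 1. Introduction

This paper concerns the approximation of $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$, $d\ge2$, by a tensor of low multilinear rank, using as few consecutive SVDs as possible. The benchmark is

$$\mathrm{opt}:=\min\{\|\mathcal A-\mathcal B\|_F^2:\ \operatorname{rank}\mathcal B_{(k)}\le r_k,\ 1\le k\le d\}.\tag{1.1}$$

An algorithm returns matrices $U_k$ with at most $R_k\ge r_k$ orthonormal columns, and thus the approximation $\hat{\mathcal A}=(U_1U_1^T,\dots,U_dU_d^T)\cdot\mathcal A$. Its *factor* is $\|\mathcal A-\hat{\mathcal A}\|_F^2/\mathrm{opt}$.

The classical method is the T-MLSVD of De Lathauwer, De Moor and Vandewalle [5], whose $d$ SVDs are independent. Vannieuwenhoven, Vandebril and Meerbergen [17] proposed to truncate each mode before decomposing the next. Their ST-MLSVD is cheaper and often more accurate. However, it depends on a processing order, it destroys structure, and each SVD waits for the previous one. Their report ends by asking to what extent it can be parallelized.

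Both methods have factor at most $d$. Fahrbach and Ghadiri [8] showed that this is sharp, also for the higher-order orthogonal iteration (HOOI) [6]. Improving such bounds is raised as a problem in [1, Section 6.1]. For tensor trains and tree networks, Mahankali, Woodruff and Zhang [15] obtain the factor $1+\varepsilon$ with output ranks that grow with $d$.

We address the question of [17] in three steps.

1. The output of the ST-MLSVD on a sparse tensor cannot be computed in polylogarithmic time on polynomially many processors, unless $\mathrm{NC}=\mathrm P$ (Theorem 3.1).
2. Few rounds of simultaneous SVDs nevertheless suffice for a factor independent of $d$. With $R_k=O(r_k/\varepsilon)$, the factor $1+\varepsilon$ takes $O(\log d)$ rounds (Corollary 4.4). With $R_k=r_k$, the factor $1+(1+\varepsilon)\max_kr_k$ takes $O(\varepsilon^{-1}\log^2(d/\varepsilon))$ rounds (Theorem 4.6).
3. Nearly logarithmically many rounds are needed in the finite-accuracy model of Section 2.2, at suitable polylogarithmic ranks (Theorem 5.1). For $R_k\approx r_k\log d$, the best factor in $t$ rounds is then $d^{1/t}$, up to powers of $\log d$ (Corollary 5.5).

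These results are aimed at tensors of high order. No gain in running time is claimed for small $d$.

Several ideas come from elsewhere. Subtracting a constant from the squared singular values is the step of Frequent Directions [9], whose error factor has the same form as ours. Soft thresholding of tensor unfoldings was studied in [2]. Charging the discarded energy to an optimal solution is the local ratio principle [4]. The use of gradually raised payments, and the form $d^{1/t}$ of the trade-off, have analogues in parallel and distributed vertex cover [12, 13]. The lower bound reveals one hidden layer per round, as in [3], and conceals the remaining layers by matching moments, as in [7, 14].

Section 2 fixes the model, and Section 3 treats the ST-MLSVD. The algorithm is defined and analyzed in Section 4. Section 5 contains the lower bound, and Section 6 the conclusions.

As for notation, tensors are calligraphic and matrices upper-case. The mode-$k$ unfolding is $\mathcal A_{(k)}$, and $(F_1,\dots,F_d)\cdot\mathcal A$ is multilinear multiplication. The symbol $\preceq$ is the semidefinite order. Eigenvalues and singular values are sorted decreasingly and padded with zeros. Logarithms are natural unless a base is shown.

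## 2. Preliminaries

In this section, we collect some standard facts and define what a round is.

### 2.1. Gram matrices

The mode-$k$ Gram matrix is $C_k(\mathcal A):=\mathcal A_{(k)}\mathcal A_{(k)}^T$. It carries the same information as the singular values and left singular vectors of $\mathcal A_{(k)}$. A *contraction* is a square matrix of spectral norm at most one. The next property follows from the Kronecker structure of the unfolding.

**Property 2.1 (Monotonicity).** *Multiplying a mode $l\ne k$ by a contraction can only decrease $C_k$ in the semidefinite order. Multiplying mode $k$ by $F$ replaces $C_k$ by $FC_kF^T$. In particular, contractions increase no singular value of any mode-$k$ unfolding.*

Let

$$\tau:=\max_k\sum_{i>r_k}\sigma_i(\mathcal A_{(k)})^2.$$

The Eckart–Young theorem and the T-MLSVD bound [5, Property 10] give

$$\tau\le\mathrm{opt}\le d\tau.\tag{2.1}$$

We also use Horn's inequality $\prod_{i\le m}\sigma_i(XY)\le\prod_{i\le m}\sigma_i(X)\sigma_i(Y)$ [11, Section 3.3].

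### 2.2. Rounds

**Definition 2.2 (Algorithms in rounds).** *A* query *consists of a mode $k$ and contractions $F_1,\dots,F_d$. Its answer is $C_k((F_1,\dots,F_d)\cdot\mathcal A)$. A $t$-round algorithm of* width *$Q$ submits $t$ batches of at most $Q$ queries and then returns the matrices $U_k$. Each batch, and the output, may depend arbitrarily on earlier answers and on random bits.*

*At* accuracy *$u$, we assume $\|\mathcal A\|_F\le1$, and each answer may be replaced by any symmetric matrix within spectral distance $u$. Such answers are called* admissible.

The T-MLSVD has one round of width $d$. The ST-MLSVD has $d$ rounds of width one, as does a sweep of HOOI. Answers are exact unless an accuracy is specified.

## 3. The sequential truncation is P-hard

In this section, we consider the ST-MLSVD itself. For $k=1,\dots,d$, it projects mode $k$ of the current tensor onto the $r_k$ dominant eigenvectors of its current Gram matrix. A dense tensor without trivial modes has order at most logarithmic in its size, so we take the input to be a list of nonzero entries.

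**Theorem 3.1 (Hardness of the ST-MLSVD).** *Let a sparse $3\times\cdots\times3$ tensor with entries in $\{0,1,2,4\}$ be given. Deciding whether a specified entry of its rank-$(2,\dots,2)$ ST-MLSVD equals $0$ or $2$ is P-hard under logarithmic-space reductions. This holds even if every Gram matrix encountered is diagonal, with a gap of at least one after its second eigenvalue.*

*Proof.* The reduction resembles that for the lexicographically first maximal independent set. Consider a circuit of $m$ topologically sorted gates, each reading at most two earlier gates. A gate is true exactly when it reads no true gate. Evaluating the last gate is P-complete [10].

We define strings in $\{0,1,2\}^m$. The string $a_k$ has symbol $1$ in position $k$, symbol $2$ at the gates that read gate $k$, and zeros elsewhere. The string $b_k$ has symbol $2$ in position $k$ and zeros elsewhere. The tensor has order $2m$. Its entries are $2$ at each $(a_k,a_k)$, $1$ at each $(b_k,b_k)$, $4$ at the zero string, and $0$ otherwise.

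Any two nonzero positions differ in at least two indices. Hence all Gram matrices are diagonal, and a truncation deletes the entries carrying the symbol of least energy.

We claim that, after step $k\le m$, the entry $(a_j,a_j)$ with $j\le k$ survives exactly when gate $j$ is true. Assume this before step $k$. Symbol $0$ has always been kept, so the entries of $a_k$ and $b_k$ are present. If gate $k$ reads $q\le2$ true gates, then the symbols $0,1,2$ have energies at least $16$, exactly $4$, and exactly $1+4q$. If $q=0$, only the entry of $b_k$ is deleted. Otherwise, only that of $a_k$ is deleted. This proves the claim.

In each of the last $m$ modes exactly two symbols remain, so nothing more is deleted. The entry $(a_m,a_m)$ gives the value of the circuit. ∎

We therefore look for a different approximation, one that is easier to compute in parallel.

## 4. Simultaneously damped multilinear singular value decomposition

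In this section, one truncation per mode is replaced by a few mild dampings of all modes at once. Throughout,

$$p_k:=R_k+1-r_k,\qquad\kappa:=\max_k r_k/p_k.$$

Thus $\kappa=\max_kr_k$ if the ranks are not enlarged. If $\tau=0$, the T-MLSVD is exact, so we assume $\tau>0$.

### 4.1. Definition

The algorithm uses a *floor* $\varphi_k>0$ and *thresholds* $\lambda_{k,j}$, with $\lambda_{k,0}=\varphi_k$. Two choices are given in Sections 4.3 and 4.4. Both depend only on singular values that have already been computed.

**Algorithm 1.** Set $\mathcal S^0=\mathcal A$ and $W_{k,0}=I$, and declare all modes open. For $j=0,1,\dots$, as long as some mode is open, do the following.

1. For all open modes $k$ simultaneously, compute $C_k(\mathcal S^j)=U\operatorname{diag}(\sigma_{k,j,i}^2)_iU^T$.
2. If $\sigma_{k,j,R_k+1}^2\le\max\{\varphi_k,\lambda_{k,j}\}$, set $\theta_{k,j}=\sigma_{k,j,R_k+1}^2$ and close mode $k$. Otherwise set $\theta_{k,j}=\lambda_{k,j}$.
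3. Set $F_{k,j}=U\operatorname{diag}(f(\sigma_{k,j,i}^2))_iU^T$, where $f(x)=\sqrt{1-\theta_{k,j}/x}$ for $x>\theta_{k,j}$, and $f(x)=0$ otherwise. For modes closed in an earlier round, set $F_{k,j}=I$ and $\theta_{k,j}=0$.
4. Set $\mathcal S^{j+1}=(F_{1,j},\dots,F_{d,j})\cdot\mathcal S^j$ and $W_{k,j+1}=F_{k,j}W_{k,j}$.

Return an orthonormal basis $U_k$ of the row space of each final $W_k$.

**Definition 4.1 (SD-MLSVD).** *The approximation $\hat{\mathcal A}$ defined by these factor matrices is the* simultaneously damped MLSVD *of $\mathcal A$.*

Each pass is one round of width $d$. The matrix $F_{k,j}$ that closes mode $k$ has rank at most $R_k$, so $U_k$ has at most $R_k$ columns.

*Example.* For $d\ge3$, take the tensor of [8] with entry $\sqrt{1+\epsilon}$ at $(1,\dots,1)$ and unit entries at the $d$ permutations of $(2,3,\dots,3)$. Each Gram matrix is $\operatorname{diag}(1+\epsilon,1,d-1)$. The rank-$(2,\dots,2)$ T-MLSVD deletes all $d$ unit entries, although deleting the first entry would suffice.

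One damping with threshold $\theta<1$ multiplies the energy of the first entry by $(1-\theta/(1+\epsilon))^d$. It multiplies that of the others by $(1-\theta)(1-\theta/(d-1))^{d-1}$. For $\theta\approx1/d$ and small $\epsilon$, the first entry loses a constant fraction, whereas the others hardly change. ♦

### 4.2. Error of a damped decomposition

We first extend the telescoping error expression of [17, Theorem 4.1] from projectors to contractions. Let $G_{k,j}:=(I-F_{k,j}^2)^{1/2}$. For every tensor $\mathcal X$,

$$\|\mathcal X\|_F^2-\|(F_{1,j},\dots,F_{d,j})\cdot\mathcal X\|_F^2=\sum_{k=1}^d\|(F_{1,j},\dots,F_{k-1,j},G_{k,j},I,\dots,I)\cdot\mathcal X\|_F^2.\tag{4.1}$$

Fix a minimizer $\mathcal B$ of (1.1), and let

$$\mathcal E^j:=(W_{1,j},\dots,W_{d,j})\cdot(\mathcal A-\mathcal B).$$

The *gain* $g_{k,j}$ is the $k$th term of (4.1) for $\mathcal X=\mathcal E^j$. Summing over the rounds gives

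$$\sum_{k,j}g_{k,j}\le\mathrm{opt}.\tag{4.2}$$

Let $C''_{k,j}$ be the mode-$k$ Gram matrix of $\mathcal S^j$ after applying $F_{l,j}$ in all modes $l\ne k$. Then

$$C_k(\mathcal S^{j+1})=F_{k,j}C''_{k,j}F_{k,j}.$$

**Lemma 4.2 (Error of the damping).** *The matrix $N:=G_{k,j}C''_{k,j}G_{k,j}$ satisfies $N\preceq\theta_{k,j}I$, and its eigenvalues after the first $r_k$ sum to at most $g_{k,j}$. After any number $m$ of rounds,*

$$L_m:=\|\mathcal A\|_F^2-\|\mathcal S^m\|_F^2\le\mathrm{opt}+\kappa\sum_kp_k\sum_{j<m}\theta_{k,j}.\tag{4.3}$$

*If the algorithm stops after $m$ rounds, then $\|\mathcal A-\hat{\mathcal A}\|_F^2\le L_m$.*

*Proof.* Let $Z$ be the mode-$k$ unfolding of the tensor in the $k$th term of (4.1) for $\mathcal X=\mathcal S^j$. By Property 2.1 and the definition of $f$,

$$N\preceq ZZ^T\preceq G_{k,j}C_k(\mathcal S^j)G_{k,j}\preceq\theta_{k,j}I.$$

The corresponding unfolding for $\mathcal E^j$ differs from $Z$ by a matrix of rank at most $r_k$. By the Eckart–Young theorem,

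$$g_{k,j}\ge\sum_{i>r_k}\sigma_i(Z)^2\ge\|Z\|_F^2-r_k\theta_{k,j}.$$

This proves the statements on $N$. Summation, (4.2) and $r_k\le\kappa p_k$ give (4.3).

Finally, $W_{k,m}=W_{k,m}U_kU_k^T$ is a contraction, so $\|\mathcal S^m\|_F\le\|\hat{\mathcal A}\|_F$. The last claim follows from $\|\mathcal A-\hat{\mathcal A}\|_F^2=\|\mathcal A\|_F^2-\|\hat{\mathcal A}\|_F^2$. ∎

It remains to pay for the thresholds out of the gains. The difficulty is that the modes act together. The energy that mode $k$ intends to remove may be removed by other modes in the same round, and its gain can then be far below its threshold.

### 4.3. Approximation error and number of rounds

This interference can be read off from a product of singular values. For a parameter $\beta>0$, define

$$v_{k,j}:=\Big(\prod_{i\le R_k+1}\sigma_{k,j,i}^2\Big)^{1/p_k},\qquad\varphi_k:=\frac{\beta\tau}{dp_k},\qquad\lambda_{k,j}:=\varphi_k(1+\beta)^j\,\frac{v_{k,j}}{v_{k,0}}\quad(j\ge1).\tag{4.4}$$

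If $v_{k,0}=0$, mode $k$ closes in round $0$, and the quotient is never needed.

**Theorem 4.3 (Error and rounds of the SD-MLSVD).** *With the choice (4.4),*

$$\|\mathcal A-\hat{\mathcal A}\|_F^2\le\big(1+\kappa(1+3\beta)\big)\,\mathrm{opt}.$$

*The algorithm stops within $t$ rounds whenever*

$$\beta(1+\beta)^{t-1}\ge e\,d\,\big((4+1/\beta)d^2\big)^\kappa.\tag{4.5}$$

*Proof.* Fix a mode and drop its index. Suppose that it stays open in round $j$, so that $\theta_j=\lambda_j>0$. Then $F_j=JG_j$, where $J$ has the same eigenvectors as $F_j$, and $J^2$ has eigenvalues $\max\{\sigma_{j,i}^2-\lambda_j,0\}/\lambda_j$. The next Gram matrix is therefore $JNJ$.

Apply Horn's inequality to $JN^{1/2}$. By Lemma 4.2, the first $r$ eigenvalues of $N$ are at most $\lambda_j$, and the next $p$ have product at most $(g_j/p)^p$. Hence

$$v_{j+1}^p\le\frac{v_j^p}{\lambda_j^{r+p}}\;\lambda_j^r\Big(\frac{g_j}p\Big)^p.$$

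By (4.4), this means

$$p\lambda_{j+1}\le(1+\beta)g_j.\tag{4.6}$$

The first threshold is $\varphi$, and the closing value $\theta_j$ is at most $\varphi+\lambda_j$. Consequently, over any initial sequence of rounds,

$$p\sum_j\theta_j\le2p\varphi+(1+\beta)\sum_jg_j.$$

We sum over the modes and use (2.1), (4.2) and (4.3). For every $m$, this gives

$$L_m\le L:=\big(1+\kappa(1+3\beta)\big)\,\mathrm{opt}.$$

The error bound follows once the algorithm is shown to stop.

Suppose again that the mode stays open in round $j$, and put $\sigma:=\sigma_{j,R+1}$. Then $\sigma^2>\varphi$ and $\sigma^2>\lambda_j$. The differences $\sigma_{0,i}^2-\sigma_{j,i}^2$ are nonnegative and sum to $L_j$. The arithmetic–geometric mean inequality yields

$$\prod_{i\le r}\frac{\sigma_{0,i}^2}{\sigma_{j,i}^2}\le\Big(1+\frac L{r\varphi}\Big)^r,\qquad\prod_{i=r+1}^{R+1}\frac{\sigma_{0,i}^2}{\sigma_{j,i}^2}\le\Big(\frac\tau{p\sigma^2}\Big)^p.\tag{4.7}$$

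Substituting in (4.4), we obtain

$$1>\frac{\lambda_j}{\sigma^2}\ge\frac{\beta(1+\beta)^j}{d}\Big(1+\frac L{r\varphi}\Big)^{-r/p}.$$

The function $x\mapsto(1+a/x)^x$ is increasing for $a>0$. Since $r\varphi=(r/p)\beta\tau/d$, $r/p\le\kappa$ and $\mathrm{opt}\le d\tau$,

$$\Big(1+\frac L{r\varphi}\Big)^{r/p}\le\Big(1+d^2\Big(\frac1{\kappa\beta}+\frac1\beta+3\Big)\Big)^\kappa\le\Big(1+\frac1\kappa\Big)^\kappa\big((4+1/\beta)d^2\big)^\kappa.$$

As $(1+1/\kappa)^\kappa\le e$, condition (4.5) excludes $j=t-1$. ∎

**Corollary 4.4 (Two choices of the parameter).**

*(i) Let $0<\varepsilon\le1$ and $R_k=r_k+\lceil4r_k/\varepsilon\rceil$. Then the factor $1+\varepsilon$ is attained within $\frac32\log_2d+5$ rounds.*

*(ii) For all ranks and every $t\ge1$, the factor $1+4\kappa\big(ed(5d^2)^\kappa\big)^{1/t}$ is attained within $t$ rounds. It is $O(d^{1/t})$ if $R_k\ge r_k(1+\log d)$ for all $k$.*

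*Proof.* In (i), take $\beta=1$ and note that $\kappa\le\varepsilon/4$. In (ii), take $\beta=(ed(5d^2)^\kappa)^{1/t}\ge1$. ∎

The lower bound of Section 5 assumes inexact answers. We check that the algorithm tolerates them.

**Proposition 4.5 (Inexact Gram matrices).** *Let $\beta\ge1$ and $n=\max_kn_k$. At accuracy $u$, add $uI$ to every answer, and add $4dnu$ to the computed value of $\tau$. Then*

$$\|\mathcal A-\hat{\mathcal A}\|_F^2\le(1+6\kappa\beta)(\mathrm{opt}+6dnu),$$

*and $t$ rounds suffice whenever $\beta(1+\beta)^{t-1}\ge ed(8d^2)^\kappa$.*

*Proof.* Every matrix $\tilde C$ used by the algorithm satisfies $C\preceq\tilde C\preceq C+2uI$, where $C$ is the true Gram matrix. Hence Lemma 4.2 holds unchanged. The value $\tilde\tau$ used in (4.4) satisfies $\tau\le\tilde\tau\le\tau+6dnu$. A mode that stays open in round $0$ has $R+1\le n$, and so

$$\frac{2u}{\varphi}\le\frac p{2(R+1)}\le\frac12.$$

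Inequality (4.6) is needed only when the computed $\sigma_{j+1,R+1}^2$ exceeds $\varphi$, because otherwise $\theta_{j+1}\le\varphi$. In that case, the true $v_{j+1}$ is at least $(1-2u/\varphi)^{(R+1)/p}\ge\frac12$ times the computed one. Thus (4.6) holds with an extra factor $2$, and

$$L_m\le L:=(1+6\kappa\beta)\max\{\mathrm{opt},\tilde\tau\}\le(1+6\kappa\beta)\,d\tilde\tau.$$

For the computed values, (4.7) holds with $\tilde\tau$ in place of $\tau$ and with $\frac32+L/(r\varphi)$ in place of $1+L/(r\varphi)$. As before,

$$\Big(\frac32+\frac L{r\varphi}\Big)^{r/p}\le\Big(\frac32+d^2\Big(\frac1{\kappa\beta}+6\Big)\Big)^\kappa\le e(8d^2)^\kappa,$$

which gives the number of rounds. ∎

### 4.4. Prescribed ranks

The number of rounds in Theorem 4.3 grows with $\kappa$, which is large if the ranks are large and $R_k=r_k$. A slower, fixed schedule removes this dependence.

**Theorem 4.6 (Rounds independent of the ranks).** *Let $0<\varepsilon\le1$, $x=3d/\varepsilon$ and $\ell=6\log x$. Choose*

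$$\varphi_k=\frac{\tau}{p_kx^3},\qquad\lambda_{k,j}=\varphi_k\Big(1+\frac\varepsilon{3\ell}\Big)^j.$$

*Then Algorithm 1 stops within $O(\varepsilon^{-1}\log^2(d/\varepsilon))$ rounds, with an absolute implied constant, and*

$$\|\mathcal A-\hat{\mathcal A}\|_F^2\le\big(1+(1+\varepsilon)\kappa\big)\,\mathrm{opt}.$$

*Proof.* Fix a mode and drop its index. Since $\sigma_{j,R+1}^2\le\sigma_{0,R+1}^2\le\tau/p$, the mode closes once $(1+\varepsilon/(3\ell))^j\ge x^3$. This bounds the number of rounds.

Let the mode close in round $m$, and put $\Lambda:=\sum_{j\le m}\lambda_j\ge\sum_j\theta_j$. We claim that

$$\Lambda\le\frac1p\sum_jg_j+\ell\lambda_m.\tag{4.8}$$

This is clear for $m\le1$, so let $m\ge2$. Write $C_j$ for the Gram matrix of this mode in round $j$, and $\mathcal V$ for the column space of the corresponding unfolding of $\mathcal B$.

The range of $F_{m-1}$ has dimension at least $R+1$. It therefore contains a $p$-dimensional subspace orthogonal to $W_{m-1}\mathcal V$. Let the columns of $Y_{m-1}$ be a basis of that subspace, and define backwards

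$$Y_j:=F_jY_{j+1}\quad(j\le m-2),\qquad\Gamma_j:=Y_j^TC_jY_j\quad(j\le m-1).$$

The columns of $Y_j$ lie in the range of $F_j$ and are orthogonal to $W_j\mathcal V$. Moreover, $\Gamma_{m-1}$ is positive definite, and

$$\Gamma_{j+1}=Y_j^TC_j''Y_j\preceq\Gamma_j.$$

In particular, $Y_0$ has full column rank, and we may choose the basis so that $Y_0^TY_0=I$. Then $Y_{m-1}^TY_{m-1}\succeq I$, whence $\Gamma_{m-1}\succeq\varphi I$. Since $Y_0^T$ annihilates $\mathcal V$, we also have $\operatorname{trace}\Gamma_0\le\mathrm{opt}\le d\tau$. Thus

$$\frac1p\log\frac{\det\Gamma_0}{\det\Gamma_{m-1}}\le\log(dx^3)\le4\log x.\tag{4.9}$$

On the range of $F_j$, the matrix $G_j^2$ acts as $\lambda_jC_j^{-1}$. Also, $C_j^{1/2}Y_j\Gamma_j^{-1}Y_j^TC_j^{1/2}$ is an orthogonal projector onto a subspace of that range. Hence

$$G_j^2\succeq\lambda_jY_j\Gamma_j^{-1}Y_j^T.$$

Multiplying this mode by $Y_j^T$ gives the same result for $\mathcal E^j$ and $\mathcal S^j$. By Property 2.1, for $j\le m-2$,

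$$g_j\ge\lambda_j\operatorname{trace}(\Gamma_j^{-1}\Gamma_{j+1})\ge\lambda_j\Big(p-\log\frac{\det\Gamma_j}{\det\Gamma_{j+1}}\Big).$$

The second inequality applies $y\ge1+\log y$ to each eigenvalue. Summing, using (4.9), and adding $\lambda_{m-1}+\lambda_m$ proves (4.8), because $4\log x+2\le\ell$.

The schedule gives $\lambda_m\le\varphi+\varepsilon\Lambda/(3\ell)$. Therefore

$$(1-\varepsilon/3)\,p\Lambda\le\sum_jg_j+\ell\tau/x^3.$$

We sum over the modes. As $\ell\le x^2$, we have $d\ell/x^3\le\varepsilon/3$, and so

$$\sum_kp_k\Lambda_k\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\mathrm{opt}\le(1+\varepsilon)\,\mathrm{opt}.$$

Lemma 4.2 completes the proof. ∎

### 4.5. Preservation of structure

The SD-MLSVD has no processing order and never breaks a tie between singular vectors.

**Property 4.7 (Symmetry).** *With either schedule, the map $\mathcal A\mapsto\hat{\mathcal A}$ commutes with orthogonal changes of basis and with permutations of modes having equal $(n_k,r_k,R_k)$. In particular, for equal ranks, a symmetric or antisymmetric tensor has an SD-MLSVD of the same kind.*

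*Proof.* Each $F_{k,j}$ is a matrix function of a Gram matrix. The thresholds depend only on singular values, and $\tau$ is unchanged by the stated operations. The claim follows by induction on $j$. ∎

Sparse input need not be filled in. Let $\mathcal A$ be a sum of $m$ rank-one terms, whose mode-$k$ vectors are the columns of $X_k$, and put $Z_k=W_{k,j}X_k$. Then

$$C_k(\mathcal S^j)=Z_k\Big(\bigodot_{l\ne k}Z_l^TZ_l\Big)Z_k^T,$$

where $\odot$ is the entrywise product. With prefix and suffix products, a round costs $O(d(m^2n+mn^2+n^3))$ arithmetic operations at depth $O(\log(dmn))$, where $n=\max_kn_k$. To this, one adds $d$ independent symmetric eigenvalue problems.

## 5. A lower bound on the number of rounds

In this section, we show that no algorithm of polynomial width and accuracy does much better. All modes have the same size $n$ and the same ranks $r$ and $R$.

**Theorem 5.1 (Lower bound).** *There is an absolute constant $c_0$ with the following property. Let $t\ge1$, $Q\ge d$ and $n=2R$, and suppose that*

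$$c_0\,t\log Q\le r\le R,\qquad c_0R^9\le d^{1/t}.$$

*For every randomized $t$-round algorithm of width $Q$, there are a tensor with $\|\mathcal A\|_F\le1$ and a rule for giving admissible answers at accuracy $1/Q$, such that*

$$\mathrm{opt}\le c_0R^9d^{-1/t},\qquad\Pr\Big[\|\mathcal A-\hat{\mathcal A}\|_F^2\ge\frac1{200}\Big]\ge0.9.$$

The tensor will be a Gaussian tensor of low multilinear rank plus a small perturbation. The mode spaces of the first part consist of $t+1$ random layers of rapidly decreasing weight. The perturbation is designed so that each round reveals only one more layer.

### 5.1. Hidden layers

A *density matrix* is a symmetric positive semidefinite $n\times n$ matrix of trace one. Set

$$\eta=d^{-1/t},\qquad h=\lceil200\log Q\rceil,\qquad w_i=\frac{\eta^{i-1}}8,\qquad\omega_i=\frac{w_i}{8n},\qquad\delta=2^{10}n^8\eta.$$

For $c_0$ large, the hypotheses imply

$$2+(t+1)h\le r,\qquad t,h\le n\le d,\qquad t\delta\le1,\qquad\log Q\le d^{1/9},$$

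and they make $d$ exceed any given constant.

For $1\le i\le t+1$, let $P_i=\frac1{hn}\sum_{l=1}^h\mathbf z_{il}\mathbf z_{il}^T$, with independent uniform vectors $\mathbf z_{il}\in\{\pm1\}^n$. Define the density matrices

$$D_0=\tfrac12(\mathbf e_1\mathbf e_1^T+\mathbf e_2\mathbf e_2^T),\qquad D_i=(1-w_i)D_{i-1}+w_iP_i,$$

and write

$$D_i(s,Y):=D_i+\omega_is\,(Y-D_i).$$

A *probe* is a tuple $M=(M_1,\dots,M_d)$ with $0\preceq M_k\preceq I$. We associate with it

$$\Phi_M(D):=\prod_k\operatorname{trace}(M_kD),\qquad H:=\sum_k(I-M_k).$$

The probe is *$i$-regular* if $\operatorname{trace}(HP_i)\ge\operatorname{trace}(H)/(2n)$.

**Lemma 5.2 (Regular probes vary slowly).** *A probe chosen independently of $P_i$ is $i$-regular with probability at least $1-e^{-h/24}$. If it is, then for every $j\ge i$,*

$$\Phi_M(D_j(s,Y))=\sum_{l\ge0}s^lf_l(Y),$$

*where $f_l$ is a polynomial of degree at most $l$ with $|f_l(Y)|\le2^{-l}$ for all density matrices $Y$.*

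*Proof.* For independent nonnegative random variables $Z_l$, one has [16]

$$\Pr\Big[\sum_l(\mathbb EZ_l-Z_l)\ge a\Big]\le\exp\Big(-\frac{a^2}{2\sum_l\mathbb EZ_l^2}\Big).$$

The variables $Z_l=\mathbf z_{il}^TH\mathbf z_{il}$ have mean $\operatorname{trace}H$ and second moment at most $3(\operatorname{trace}H)^2$. Taking $a=h\operatorname{trace}(H)/2$ gives the first claim. The case $H=0$ is trivial.

By induction, $D_j\succeq w_jP_i$ for $j\ge i$. Hence $\operatorname{trace}(HD_j)\ge w_j\operatorname{trace}(H)/(2n)$. Let

$$b_k=\operatorname{trace}((I-M_k)D_j),\qquad y_k=\operatorname{trace}((I-M_k)Y),$$

both of which lie in $[0,1]$. For complex $s$ with $|s|\le2$, put $a=\omega_j|s|\le w_j/(4n)\le\frac12$. Then

$$|\Phi_M(D_j(s,Y))|\le\prod_k\big(1-b_k+a(b_k+y_k)\big)\le\exp\big(-\tfrac12\operatorname{trace}(HD_j)+a\operatorname{trace}H\big)\le1.$$

Cauchy's estimate bounds the coefficients. Their degree is evident from the product. ∎

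### 5.2. Hiding the deeper layers

Let $E_1,\dots,E_q$ be an orthonormal basis of the symmetric matrices of trace zero, so that $q+1\le n^2$. For $\xi\in[-1,1]^q$, the matrix

$$X(\xi):=\frac In+\frac1{n^2}\sum_a\xi_aE_a$$

is a density matrix. In this subsection, $\mathbb E$ refers to random $(s,\xi)$ such that $2s-1,\xi_1,\dots,\xi_q$ are independent with the arcsine law on $[-1,1]$.

The next lemma shows that a small displacement can be imitated by a small reweighting of this fixed distribution.

**Lemma 5.3 (A small reproducing kernel).** *For $0\le s'\le16n\eta$ and a density matrix $Y$, there is a function $K_{s',Y}(s,\xi)$, polynomial in all arguments, with $|K_{s',Y}|\le\delta/2$ on the range of $(s,\xi)$, such that*

$$\mathbb E\big[f(s,X(\xi))\,K_{s',Y}(s,\xi)\big]=f(s',Y)-f_0$$

*for every $f(s,X)=\sum_{l=0}^hs^lf_l(X)$ with $\deg f_l\le l$. In particular, $\mathbb EK_{s',Y}=0$.*

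*Proof.* Let $T_m$ be the Chebyshev polynomials, and let $a_{ml}$ be the coefficient of $s^l$ in $T_m(2s-1)$. The Markov inequality for derivatives gives $|a_{ml}|\le(2h^2)^l$ for $m\le h$. For $l\ge1$, put

$$c_l(s):=2\sum_{m=1}^ha_{ml}T_m(2s-1).$$

By orthogonality, $\mathbb E[\psi(s)c_l(s)]$ is the coefficient of $s^l$ in any polynomial $\psi$ of degree at most $h$. Furthermore, $|c_l|\le2h(2h^2)^l$.

Write $Y=X(\zeta)$, where $|\zeta_a|\le n^2$. With $T_\alpha(\xi)=\prod_aT_{\alpha_a}(\xi_a)$, put

$$b_l(\xi):=\sum_{|\alpha|\le l}2^{\#\{a:\alpha_a>0\}}\,T_\alpha(\zeta)T_\alpha(\xi).$$

Again by orthogonality, $\mathbb E[\psi(\xi)b_l(\xi)]=\psi(\zeta)$ whenever $\deg\psi\le l$. The sum has at most $n^{2l}$ terms, and $|T_\alpha(\zeta)|\le(2n^2)^l$. Thus $|b_l|\le(4n^4)^l$.

The function $K_{s',Y}=\sum_{l=1}^h(s')^lc_lb_l$ has the reproducing property, and

$$|K_{s',Y}|\le2h\sum_{l\ge1}(128h^2n^5\eta)^l\le512h^3n^5\eta\le\delta/2.\qquad∎$$

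Below, $[D]$ denotes the unit point mass at $D$.

**Lemma 5.4 (One layer per round).** *There are nonnegative measures $\nu,\mu_1,\dots,\mu_t$ on the density matrices, determined by $P_1,\dots,P_{t+1}$, with the following properties. Put $\mu:=[D_{t+1}]+\nu$.*

*(i) The mass of $\nu$ is $t\delta$, and $\|D\|_2\le5/8$ on the support of $\mu$.*

*(ii) The measure $\mu_i$ depends only on $P_1,\dots,P_i$.*

*(iii) Every $i$-regular probe satisfies $\big|\int\Phi_M\,d\mu-\int\Phi_M\,d\mu_i\big|\le3t2^{-h}$.*

*Proof.* Let $\pi_i$ be the law of $D_i(s,X(\xi))$, and define

$$\alpha_{t+1}:=[D_{t+1}],\qquad\alpha_i:=\big(1+(t-i)\delta\big)[D_i]+\delta\pi_i\quad(1\le i\le t).$$

The mass of $\alpha_{i+1}$ is $1+(t-i)\delta\le2$. Each point of its support is a convex combination of $D_i$ and a density matrix $Y$, with weight at most $w_{i+1}+\omega_{i+1}\le2w_{i+1}$ on $Y$. Hence $\alpha_{i+1}$ is the image, under $(s',Y)\mapsto D_i(s',Y)$, of a measure $\tilde\alpha_i$ on pairs with $s'\le16n\eta$. This measure depends only on $P_1,\dots,P_{i+1}$.

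Weight the law of $(s,\xi)$ by

$$\delta-\int K_{s',Y}(s,\xi)\,d\tilde\alpha_i(s',Y),$$

and let $\nu_i$ be the image of the result under $(s,\xi)\mapsto D_i(s,X(\xi))$. By Lemma 5.3, $\nu_i$ is nonnegative and has mass $\delta$. Set

$$\nu:=\sum_{j=1}^t\nu_j,\qquad\mu_i:=\alpha_i+\sum_{j<i}\nu_j.$$

Claim (ii) is now clear. Every point in the support of $\mu$ has the form $(1-a)D_0+aY$ with $a\le\sum_iw_i+\omega_1\le\frac14$. This gives (i).

For (iii), observe that

$$\mu-\mu_i=\sum_{j=i}^t(\nu_j+\alpha_{j+1}-\alpha_j).$$

With $f(s,Y)=\Phi_M(D_j(s,Y))$, the integral of $\Phi_M$ against the $j$th summand equals

$$\int\Big(f(s',Y)-f_0-\mathbb E\big[f(s,X(\xi))K_{s',Y}(s,\xi)\big]\Big)\,d\tilde\alpha_j.$$

By Lemma 5.3, the terms of $f$ of degree at most $h$ in $s$ contribute nothing. By Lemma 5.2, the remainder is at most $2^{-h}$ in absolute value for $0\le s\le1$. The integral is therefore at most $2(1+\delta/2)2^{-h}\le3\cdot2^{-h}$ in absolute value. ∎

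### 5.3. Proof of the lower bound

*Proof of Theorem 5.1.* Given the $P_i$, let $\mathcal X_0$ and $\mathcal X_1$ be independent centered Gaussian tensors with covariances $D_{t+1}^{\otimes d}$ and $\int D^{\otimes d}\,d\nu$. Set

$$\mathcal X=\mathcal X_0+\mathcal X_1,\qquad\mathcal A=\mathcal X/2.$$

The covariance of $\mathcal X$ is $\Sigma=\int D^{\otimes d}\,d\mu$. For a fixed probe, the quantity $\langle\mathcal X,M\cdot\mathcal X\rangle$ has mean $\int\Phi_M\,d\mu$. Its variance is at most

$$2\operatorname{trace}\Sigma^2=2\iint\big(\operatorname{trace}DD'\big)^d\,d\mu\,d\mu\le8\,(5/8)^d.\tag{5.1}$$

Each query reduces to $n^2$ probes. Indeed, if $C$ is its answer and $\mathbf x$ is a unit vector, then $\mathbf x^TC\mathbf x=\langle\mathcal A,M\cdot\mathcal A\rangle$, with $M_k=F_k^T\mathbf x\mathbf x^TF_k$ and $M_l=F_l^TF_l$ for $l\ne k$. The vectors $\mathbf e_a$ and $(\mathbf e_a\pm\mathbf e_b)/\sqrt2$ give the entries of $C$ by polarization.

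Consider a *simulated run*. In round $i$, each query receives the expectation of its answer for a random tensor with covariance $\frac14\int D^{\otimes d}\,d\mu_i$. By Lemma 5.4(ii), the queries of round $i$ are independent of $P_i$. The output probe $\Pi=(U_1U_1^T,\dots,U_dU_d^T)$ is independent of $P_{t+1}$. Given the $P_i$, the whole run is independent of $\mathcal X$.

Including $\Pi$ and $(I,\dots,I)$, the run involves at most $tQn^2+2\le Q^5$ probes. Consider the following events.

1. All probes of round $i$ are $i$-regular, for every $i$, and $\Pi$ is $(t+1)$-regular.
2. All probes satisfy $\big|\langle\mathcal X,M\cdot\mathcal X\rangle-\int\Phi_M\,d\mu\big|\le Q^{-3}$.
3. $\|\mathcal X_1\|_F^2\le100t\delta$.

We bound their failure probabilities by Lemma 5.2, by Chebyshev's inequality with (5.1), and by Markov's inequality, respectively. The total is at most

$$Q^5e^{-h/24}+8Q^{11}(5/8)^d+0.01\le0.1.$$

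Assume that all three events occur.

The identity probe gives $\|\mathcal X\|_F^2\le2+Q^{-3}$, so $\|\mathcal A\|_F\le1$. By Lemma 5.4(iii), each entry of a simulated answer is within $Q^{-3}+3t2^{-h}\le2Q^{-3}$ of the true entry. The spectral error is at most $2nQ^{-3}\le1/Q$. All simulated answers are therefore admissible.

The mode spaces of $\mathcal X_0$ lie in the range of $D_{t+1}$, whose dimension is at most $2+(t+1)h\le r$. Hence

$$\mathrm{opt}\le\tfrac14\|\mathcal X_1\|_F^2\le25t\delta\le c_0R^9\eta.$$

For the probe $\Pi$, we have $\operatorname{trace}H\ge d(n-R)=dn/2$. Since $\Pi$ is $(t+1)$-regular and $w_{t+1}=1/(8d)$,

$$\Phi_\Pi(D_{t+1})\le\exp\big(-\operatorname{trace}(HD_{t+1})\big)\le e^{-w_{t+1}d/4}=e^{-1/32}.$$

It follows that

$$4\|\mathcal A-\hat{\mathcal A}\|_F^2=\|\mathcal X\|_F^2-\langle\mathcal X,\Pi\cdot\mathcal X\rangle\ge(1+t\delta)-(e^{-1/32}+t\delta)-2Q^{-3}\ge\frac1{50}.$$

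By averaging, we can fix the $P_i$, $\mathcal X_0$ and $\mathcal X_1$ so that the three events have probability at least $0.9$ over the random bits of the algorithm. The answering rule returns the simulated answer when it is admissible, and the exact answer otherwise. ∎

### 5.4. The trade-off between rounds and error

We now compare the two bounds in one model. Take $n=2R$, width $d^4$ and accuracy $d^{-4}$. Say that an algorithm *guarantees* $\gamma$ if

$$\|\mathcal A-\hat{\mathcal A}\|_F^2\le\gamma\,(\mathrm{opt}+1/d)$$

with probability at least $\frac12$, for every $\|\mathcal A\|_F\le1$ and every admissible answering rule. The term $1/d$ allows for the inexact answers.

**Corollary 5.5 (The exponent $1/t$ is sharp).** *Let $d$ be large and $r=\lceil\log^3d\rceil$.*

*(i) Let $R=r\lceil1+\log d\rceil$ and $1\le t\le\log d$. The infimum $\gamma_t$ of the values guaranteed by $t$-round algorithms satisfies*

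$$c_1\,\frac{d^{1/t}}{\log^{36}d}\le\gamma_t\le c_2\,d^{1/t},$$

*with absolute constants $c_1,c_2>0$.*

*(ii) Fix $a>3$, and let $r\le R\le\log^ad$. Every algorithm that guarantees $\log^ad$ has $\Omega(\log d/\log\log d)$ rounds, with an implied constant depending on $a$.*

*Proof.* For the upper bound in (i), we have $\kappa\le1/\log d$ and $6dn\cdot d^{-4}\le1/d$. Apply Proposition 4.5 with $\beta=(ed(8d^2)^\kappa)^{1/t}$.

For the lower bounds, we may assume $t\le\log d$, so that $r\ge c_0t\log(d^4)$. If $d^{1/t}\ge c_0R^9$, Theorem 5.1 gives

$$\gamma\ge\frac{d^{1/t}}{400c_0R^9}.$$

Otherwise, the same inequality follows from $\gamma\ge\frac14$. The latter holds because a diagonal tensor of unit norm with $n$ equal entries has squared error at least $\frac12$ at rank $R$. Both claims follow. ∎

## 6. Conclusions

The output of the ST-MLSVD on sparse tensors is inherently sequential, unless $\mathrm{NC}=\mathrm P$. An approximation with a factor independent of the order, on the other hand, needs only a polylogarithmic number of rounds, and a logarithmic number if the ranks may be enlarged by a constant factor. It can be computed without choosing a processing order and without losing symmetry.

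In the model of Corollary 5.5, $t$ rounds reduce the factor to $d^{1/t}$ and no further, up to powers of $\log d$. In particular, the factor $d$ of the T-MLSVD is essentially the best possible for a single round.

The lower bound relies on finite accuracy and on access through Gram matrices, so it does not apply to algorithms that inspect the entries of the tensor. It also uses ranks that grow slowly with $d$. When the ranks may not be enlarged, a gap remains between $\Omega(\log d/\log\log d)$ and $O(\log^2d)$ rounds, and the latter bound was proved for exact answers only. The practical performance of the SD-MLSVD has not been tested.
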